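# A SHORT CONVERGENCE PROOF FOR BIDIRECTIONALLY COMPRESSED ADAPTIVE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedBNLACA and FedBACA combine local SGD, a server AMSGrad step, and compression in both directions with a lazy or accelerated aggregation rule. We revisit their main convergence theorem. As printed, it is false: on a two-dimensional example satisfying every assumption, both algorithms remain at a non-stationary point forever. We prove a corrected theorem, with a term of order $L^2\delta^2$, where $L$ is the smoothness constant and $\delta$ is the downlink error. The example shows that this term is necessary. The proof has four short steps, treats both algorithms together, and uses no auxiliary lemma. It stores momentum and compression error in one vector, and controls all changes of the adaptive step size by one application of Lipschitz continuity. The resulting rate is $\mathcal O(1/\sqrt{TKm}+\delta^2)$.

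## 1 INTRODUCTION

In federated learning, clients train a common model by exchanging updates with a server while keeping their data (McMahan et al., 2017). Two refinements are widely used. 1) Adaptive server steps give each coordinate its own learning rate (Reddi et al., 2021). 2) Compression and lazy aggregation reduce the number of transmitted bits (Stich et al., 2018; Chen et al., 2018).

The paper *Bidirectional Communication-Efficient Non-Convex Adaptive Federated Learning*, cited below as [BCE], combines these refinements in FedBNLACA and FedBACA. Its main result consists of Theorems 4.5 and 4.6, one for each algorithm. The proof introduces several auxiliary sequences, splits the descent inequality into six terms, and draws on an appendix of fourteen lemmas. This leads to our question: **what do these algorithms guarantee, and how little is needed to prove it?**

**Main contributions**

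- We give a short, self-contained proof of a corrected main theorem (Theorem 4.1). For a small stabilizer $\epsilon$, it implies the corrected bound of [BCE] under that paper's own step-size condition (Corollary 4.1). Remark 4.2 lists the remaining differences.
- We show that the printed statement cannot be proved, and that our downlink term has the right order (Proposition 5.1).
- For small aggregation thresholds, the same argument covers partial participation and needs no compression dissimilarity assumption (Theorem 4.2).

## 2 RELATED WORK

**Adaptive Gradient Methods:** AMSGrad is due to Reddi et al. (2018). Chen et al. (2019) and Zhou et al. (2018) analyze it for non-convex objectives by extrapolating along the momentum and telescoping the monotone step sizes. We use both ideas. Alacaoglu et al. (2020) give a simpler proof for one machine, without local steps or compression.

**Federated Learning:** Our estimate of client drift is a version of the one in Reddi et al. (2021), derived here by the triangle inequality. Keeping the negative square from the polarization identity, to absorb second-order terms, follows Yang et al. (2021).

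**Communication-Efficient Methods:** Adding the compression error back to the iterate is the method of Stich et al. (2018) and Karimireddy et al. (2019). Corrections containing both momentum and error are also known; see, for example, Moayedikia (2026).

The closest analyses are those of FedCAMS (Wang et al., 2022), which [BCE] adapts, and Fed-EF-AMS (Li & Li, 2023). Our auxiliary point is that of Wang et al. The simplification lies in how it is used. One identity replaces the virtual momentum and averaged error sequences. The change of preconditioner is removed *before* smoothness is applied, so it creates no cross terms or squares. Consequently the second $\mathcal O(d/T)$ term in all three earlier bounds disappears.

Compressing the model itself is known to cause an error floor; see Dorfman et al. (2023) and the references there. Our example exhibits this for the error-feedback downlink of [BCE].

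**Notation:** $\|\cdot\|$ is the Euclidean norm. Squares and maxima of vectors are taken coordinatewise. For a random sequence $y=(y_t)$, put

$$\|y\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\|y_t\|^2\Big)^{1/2}.$$

If $y$ also has a client index, the mean square is averaged over all $m$ clients. This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply.

## 3 PRELIMINARY

The objective is $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, with $f_*=\inf f>-\infty$. Each stochastic gradient $\nabla F_i(\theta;\xi)$ is unbiased and uses a fresh independent sample.

**Assumption 3.1.** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.2.** (Bounded Gradient). $\|\nabla F_i(\theta;\xi)\|\le G$ for all $i,\theta,\xi$.

This is the form used in [BCE, Lemma F.5], and it makes $f$ $G$-Lipschitz. Our theorems do not need the further assumption $\|\theta_t\|\le H$ of [BCE].

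**Assumption 3.3.** (Bounded Variance). For all $\theta$ and $i$,

$$\mathbb E\|\nabla F_i(\theta;\xi)-\nabla F_i(\theta)\|^2\le\sigma_l^2,\qquad \frac1m\sum_{j=1}^m\|\nabla F_j(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2.$$

**Assumption 3.4.** (Biased Compressor). For some $q\in[0,1)$, the map $\mathcal C$ satisfies $\|\mathcal C(y)-y\|\le q\|y\|$ for all $y$.

### 3.1 Two Strategies

Both directions of communication use the same mechanism, which we call a *link*. It starts with $e_1=a_0=0$ and turns inputs $y_t$ into outputs $u_t$:

$$p_t=y_t+e_t,\qquad a_t=\mathcal C(p_t),\qquad e_{t+1}=p_t-u_t.\tag{1}$$

The link *fires* if $\|a_t-a_{t-1}\|\le c\|a_{t-1}\|$. Here $c\ge0$ is the threshold, written $C/(\alpha S_t)$ or $D/(\alpha S_t)$ in [BCE]. If the link does not fire, then $u_t=a_t$.

**NLA Strategy** (New Lazy Aggregation). On firing, $u_t=a_{t-1}$.

**AA Strategy** (Accelerated Aggregation). On firing, $u_t=a_{t-1}+a_t$.

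## 4 METHODS

### 4.1 FEDBNLACA AND FEDBACA ALGORITHMS

FedBNLACA uses NLA, and FedBACA uses AA. Each client has a downlink and an uplink, which advance only when that client participates.

---

**Algorithm 1** (Algorithm 2 of [BCE])

**Input:** $\theta_1$, step sizes $\eta,\eta_l>0$, parameters $\beta_1,\beta_2\in[0,1)$, and $\epsilon>0$. Set $\mathbf m_0=\mathbf v_0=0$ and $\widehat{\mathbf v}_0=\epsilon\mathbf 1$.

In round $t=1,\dots,T$, draw a uniform set $S_t$ of $n$ clients, independently of everything else. Perform steps 1–3 for each $i\in S_t$, then step 4.

1. The downlink receives $\theta_t$ and outputs $x_t^i$.
2. Starting from $\theta^i_{t,0}=x^i_t$, set $\theta^i_{t,k+1}=\theta^i_{t,k}-\eta_l\nabla F_i(\theta^i_{t,k};\xi^i_{t,k})$ for $0\le k<K$.
3. The uplink receives $\Delta^i_t=\theta^i_{t,K}-x^i_t$ and outputs $u^i_t$.
4. With $u_t=\frac1n\sum_{i\in S_t}u_t^i$, the server sets

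$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)u_t,\qquad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)u_t^2,$$

$$\widehat{\mathbf v}_t=\max(\widehat{\mathbf v}_{t-1},\mathbf v_t),\qquad A_t=\operatorname{diag}(\widehat{\mathbf v}_t)^{-1/2},\qquad\theta_{t+1}=\theta_t+\eta A_t\mathbf m_t.$$

---

Step 4 is the max-stabilized update analyzed in [BCE]. Write $e_t^i,a_t^i$ for the variables of the $i$-th uplink, and define

$$h=\eta_lK,\qquad \Delta_t=\frac1n\sum_{i\in S_t}\Delta_t^i,\qquad e_t=\frac1n\sum_{i=1}^me_t^i,\qquad\delta=\|x-\theta\|_T.$$

For $i\notin S_t$, $x_t^i$ denotes the vector that client $i$ would have received.

### 4.2 CONVERGENCE ANALYSIS FOR FEDBNLACA AND FEDBACA

**Full Participation:** Let $n=m$. Theorems 4.5 and 4.6 of [BCE] say "partial participation", but the surrounding text and the proof concern $n=m$. Their constants come from Assumption C.1 of that paper, which we use in the following form.

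**Assumption 4.1.** (Compression Dissimilarity). There are $\gamma,\mu\ge0$ such that, in every round,

$$\Big\|\mathcal C(\Delta_t+e_t)-\frac1m\sum_ia_t^i\Big\|\le\gamma\|\Delta_t\|,\qquad\Big\|u_t-\frac1m\sum_ia_t^i\Big\|\le\mu\|\Delta_t\|.$$

**Theorem 4.1.** *Let $n=m$, and let Assumptions 3.1–3.4 and 4.1 hold. Put $\rho=(q+\gamma+\mu)/(1-q)$ and*

$$M=\frac1{1-\beta_1}+\rho,\qquad\Lambda=\max\{\sqrt\epsilon,(1+2\rho)hG\},\qquad\Xi=MG^2d\Big(\frac1{\sqrt\epsilon}-\frac1\Lambda\Big).\tag{2}$$

*Suppose that*

$$8hL\le1,\qquad16h^2L^2\Lambda\le\sqrt\epsilon,\qquad2M\eta hL\Lambda\le\epsilon.\tag{3}$$

*Then, for every threshold $c$, both FedBNLACA and FedBACA satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{8\Lambda}3\Big[\frac{f(\theta_1)-f_*}{\eta\eta_lKT}+\frac\Xi T+\Omega\Big],\tag{4}$$

*where*

$$\Omega=\Omega_{\rm loc}+\frac{(1+M^2)\eta\eta_lL}{2m\epsilon}\sigma_l^2,\qquad\Omega_{\rm loc}=\frac{2L^2}{\sqrt\epsilon}\big[\delta^2+\eta_l^2K(\sigma_l^2+K\sigma_g^2)\big].$$

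*Remark* 4.1 (The statement in [BCE]). Define

$$\Lambda_0(y)=\sqrt{\frac{4\beta_2(1+q^2)^3}{(1-q^2)^2}y^2G^2+\epsilon},\qquad C_2=\frac{\beta_1^2}{(1-\beta_1)^2}+\frac{4(q+\gamma+\mu)^2}{(1-q^2)^2}.$$

Under the conditions

$$8hL\le1,\qquad h\Lambda_0(K)\big[(3+2C_2)\eta L+2\sqrt{2(1-\beta_2)}\,G\big]\le\epsilon,\tag{5}$$

[BCE] asserts, with explicit $\Xi_0,\Omega_0\ge0$, that

$$\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le4\Lambda_0(h)\Big[\frac{f(\theta_1)-f_*}{\eta hT}+\frac{\Xi_0}T+\Omega_0\Big].\tag{6}$$

Section 5 shows that two corrections are needed.

(i) The inequality preceding (6) in Appendix E.1 of [BCE] must be divided by $\eta h$. In the printed result, the downlink terms have not been divided. Carrying out the division also fixes misprinted step sizes in the variance terms.

(ii) That proof bounds the downlink error by $(\gamma+c)H$, although $\gamma$ concerns only the uplink. The actual error $\delta$, or a valid upper bound for it, must be used.

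We call the outcome the *corrected bound*. Its $\Omega_0$ is at least $\Omega_1+G\delta/(h\sqrt\epsilon)$, where

$$\Omega_1=\frac{5\eta_l^2KL^2}{\sqrt{2\epsilon}}(\sigma_l^2+6K\sigma_g^2)+\frac{(3+2C_2)\eta\eta_lL}{2m\epsilon}\sigma_l^2.$$

**Corollary 4.1.** *In Theorem 4.1, assume (5) instead of (3), and let $\epsilon\le\epsilon_0:=32\beta_2(1-\beta_2)K^2G^2/(1+2\rho)^2$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le4\sqrt\epsilon\Big[\frac{f(\theta_1)-f_*}{\eta hT}+\Omega_1\Big]+\min\Big\{\frac{16}3L^2\delta^2,\,G^2\Big\}.$$

*In particular, the corrected bound holds.*

*Remark* 4.2 (Remaining differences).

- For NLA, inequality (C.15) of [BCE] gives the second part of Assumption 4.1 with $\mu=\lambda$. That paper writes $\lambda c$ for this constant when using it in Lemma F.11 and in $C_2$. We use $\mu$ throughout.
- For AA, [BCE] omits the proof, and (C.15) does not measure the change made by the rule. Our assumption bounds that change, so it is the analogue of (C.15), and we do not derive it from (C.15). Theorem 4.2 avoids it for small $c$.
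- Theorem 4.1 holds for every $\epsilon>0$. For $\epsilon>\epsilon_0$, we do not claim that its step-size range and constants always dominate those of [BCE]. The middle condition in (3) replaces the $G$-term in (5), and follows from the first condition whenever $\Lambda\le4\sqrt\epsilon$.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $T\ge Km$, $\eta=\sqrt{Km}$, and $\eta_l=h_0/(K\sqrt T)$, where $h_0>0$ is small enough in terms of $L,G,\epsilon,\beta_1,\rho$. Then*

$$\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2=\mathcal O\Big(\frac1{\sqrt{TKm}}+\delta^2\Big).$$

*For $T=\Theta(Km)$, this is $\mathcal O(1/T+\delta^2)$.*

*Remark* 4.3. The proof uses only one property of the downlink: $x_t^i$ is determined before round $t$. It therefore covers the one-way algorithms FedNLACA and FedACA, for which $\delta=0$.

It also covers the EF21-P downlink $x_t=x_{t-1}+\mathcal C(\theta_t-x_{t-1})$, $x_1=\theta_1$, of Gruntkowska et al. (2023). There,

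$$\|x_t-\theta_t\|\le q\|x_{t-1}-\theta_{t-1}\|+q\|\theta_t-\theta_{t-1}\|.$$

Server steps have length at most $(1+2\rho)\eta hG/\sqrt\epsilon$ by Step 1 of Appendix A.1. Hence $\delta^2=\mathcal O(Km/T)$ in Corollary 4.2, and the floor disappears.

**Partial Participation:** The next result allows any $1\le n\le m$.

**Theorem 4.2.** *Let Assumptions 3.1–3.4 hold, and suppose that $\kappa:=\sqrt{(2+q^2)/3}+5c<1$. Put $\rho=2m/(n(1-\kappa))$, and define $M,\Lambda,\Xi$ by (2). Under (3), both algorithms satisfy (4) with*

$$\Omega=\Omega_{\rm loc}+\frac{\eta hL}\epsilon\Big(\frac{\sigma_l}{\sqrt{nK}}+\frac{G\,\mathbf 1_{n<m}}{\sqrt n}\Big)^2+\Lambda\Big(\frac{M\eta hLG}\epsilon\Big)^2.$$

*If also $\|\theta_t\|\le H$ for all $t$, then $\delta\le4H/(1-\kappa)$.*

## 5 A COUNTEREXAMPLE

**Proposition 5.1.** *Let $d=2$, $n=m$, and $F_i(w)=\sin^2w_1\sin^2w_2$ for every $i$, with exact gradients. Let $\mathcal C$ be Top-1, with ties resolved in favor of the first coordinate. Take $0\le c\le1$ and $\theta_1=(\pi/4,\pi/4)$.*

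*All the assumptions hold, with $L=3$, $G=\sqrt2$, $H=2$, $q=1/\sqrt2$, $\sigma_l=\sigma_g=0$, and any $\gamma,\mu\ge0$. For both algorithms and every choice of the other parameters,*

$$\theta_t=\theta_1,\qquad\|\nabla f(\theta_t)\|^2=\frac12\ge\frac{L^2\delta^2}{23}\qquad\text{for all }t.$$

*Remark* 5.1. Fix $\eta_l$ so that (5) holds for all $\eta\le1$, and vary only $\eta$ and $T$. When $\sigma_l=\sigma_g=0$, the formulas printed in Theorems 4.5 and 4.6 of [BCE] give

$$\Xi_0=\mathcal O\big((1+T\eta^2)^2\big),\qquad\Omega_0=\mathcal O(\eta+T\eta^2).$$

With $\eta=T^{-3/4}$, the right side of (6) tends to zero, while the left side equals $1/2$. This refutes both theorems for any fixed $\gamma$ and $H$, so correction (ii) alone is insufficient.

Correction (i) alone is also insufficient: fix $\eta$, take $\gamma=0$ and $c$ small, and let $T\to\infty$. Since the example allows all $K,m,T$, it refutes the claimed $\mathcal O(1/T)$ rate as well. Finally, the coefficient $16/3$ in Corollary 4.1 cannot be lowered below $1/23$.

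## 6 CONCLUSION

FedBNLACA and FedBACA attain the usual non-convex federated rate up to an unavoidable downlink error. To prove this, it suffices to follow one vector containing the momentum and compression error, and to use Lipschitz continuity when the preconditioner changes. The aggregation rule enters the uplink analysis only through the size of the stored error.

## REFERENCES

[BCE] *Bidirectional communication-efficient non-convex adaptive federated learning.* Manuscript.

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020. arXiv:2003.09729.

T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. NeurIPS, 2018.

X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019. arXiv:1808.02941.

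R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, K. Y. Levy. DoCoFL: Downlink compression for cross-device federated learning. ICML, 2023. arXiv:2302.00543.

K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression. ICML, 2023. arXiv:2209.15218.

S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

X. Li, P. Li. Analysis of error feedback in federated non-convex optimization with biased compression. ICML, 2023. arXiv:2211.14292.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

A. Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. 2026. arXiv:2611.25463.

S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

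S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

Y. Wang, L. Lin, J. Chen. Communication-efficient adaptive federated learning. ICML, 2022. arXiv:2205.02719.

H. Yang, M. Fang, J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. ICLR, 2021.

D. Zhou et al. On the convergence of adaptive gradient methods for nonconvex optimization. 2018. arXiv:1808.05671.

# Appendix

## A PROOFS FOR FULL PARTICIPATION

### A.1 PROOF OF THEOREM 4.1

Write

$$g_t=\frac1{mK}\sum_{i=1}^m\sum_{k<K}\nabla F_i(\theta_{t,k}^i),\qquad\zeta_{t,k}^i=\nabla F_i(\theta^i_{t,k};\xi^i_{t,k})-\nabla F_i(\theta^i_{t,k}),$$

$$X=\|\nabla f(\theta)\|_T,\qquad Y=\|g\|_T,\qquad W=\|g-\nabla f(\theta)\|_T.$$

We must bound $X^2$. All sequences are bounded over the finite horizon, so all norms below are finite. The $\zeta_{t,k}^i$ are martingale differences, hence orthogonal in $L^2$. We have

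$$\|\Delta_t\|\le hG,\qquad\Delta_t=-hg_t-\frac{\eta_l}m\sum_{i,k}\zeta_{t,k}^i.\tag{A.1}$$

**Step 1: One buffer.** Put $r_t=e_t+\frac{\beta_1}{1-\beta_1}\mathbf m_{t-1}$, so that $r_1=0$. By (1) and the momentum update,

$$\Delta_t+e_t-e_{t+1}=u_t=\mathbf m_t+\frac{\beta_1}{1-\beta_1}(\mathbf m_t-\mathbf m_{t-1}).$$

This is the first identity below. Substituting it into the definition of $r_{t+1}$ gives the second:

$$\mathbf m_t+r_{t+1}=r_t+\Delta_t,\qquad r_{t+1}=\beta_1(r_t+\Delta_t)+(1-\beta_1)e_{t+1}.\tag{A.2}$$

Assumptions 3.4 and 4.1 give

$$\|e_{t+1}\|=\|\Delta_t+e_t-u_t\|\le q\|e_t\|+(1-q)\rho\|\Delta_t\|.$$

Both recursions start at zero. Induction yields

$$\|e_t\|\le\rho hG,\qquad\|r_t\|\le(M-1)hG.\tag{A.3}$$

Taking $L^2$ norms of the same recursions over $t<T$ and rearranging yields

$$\|e\|_T\le\rho\|\Delta\|_T,\qquad\|r\|_T\le\frac{\beta_1}{1-\beta_1}\|\Delta\|_T+\|e\|_T\le(M-1)\|\Delta\|_T.\tag{A.4}$$

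By (A.3), $\|u_t\|\le(1+2\rho)hG$. Thus $\mathbf m_t$ obeys the same bound, the entries of $\widehat{\mathbf v}_t$ lie in $[\epsilon,\Lambda^2]$, and

$$\Lambda^{-1}I\preceq A_t\preceq A_{t-1}\preceq\epsilon^{-1/2}I.$$

**Step 2: Descent.** Put $z_t=\theta_t+\eta A_{t-1}r_t$, so that $z_1=\theta_1$. By (A.2),

$$z_{t+1}=\theta_t+\eta A_t(r_t+\Delta_t)=z_t+\eta A_{t-1}\Delta_t-\eta(A_{t-1}-A_t)(r_t+\Delta_t).$$

The last term has norm at most $\eta hMG\operatorname{tr}(A_{t-1}-A_t)$. Remove it using the $G$-Lipschitz continuity of $f$, and then apply smoothness:

$$f(z_{t+1})\le f(z_t)+\eta\langle\nabla f(z_t),A_{t-1}\Delta_t\rangle+\frac{L\eta^2}{2\epsilon}\|\Delta_t\|^2+\eta hMG^2\operatorname{tr}(A_{t-1}-A_t).$$

Both $z_t$ and $A_{t-1}$ are determined before round $t$. By (A.1), we may therefore replace $\Delta_t$ by $-hg_t$ in the expected inner product. Since $\|z_t-\theta_t\|\le\eta\|r_t\|/\sqrt\epsilon$, smoothness and polarization in the inner product defined by $A_{t-1}$ give

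$$-\langle\nabla f(z_t),A_{t-1}g_t\rangle\le-\frac{\|\nabla f(\theta_t)\|^2+\|g_t\|^2}{2\Lambda}+\frac{\|g_t-\nabla f(\theta_t)\|^2}{2\sqrt\epsilon}+\frac{L\eta}\epsilon\|r_t\|\|g_t\|.$$

Take expectations, sum over $t$, and divide by $\eta hT$. The values of $f$ and the traces telescope. With Cauchy–Schwarz for the last product, we obtain

$$\frac{X^2+Y^2}{2\Lambda}\le\frac{f(\theta_1)-f_*}{\eta hT}+\frac\Xi T+\frac{W^2}{2\sqrt\epsilon}+\frac{L\eta}\epsilon\Big(\|r\|_TY+\frac{\|\Delta\|_T^2}{2h}\Big).\tag{A.5}$$

**Step 3: Local drift.** Let $P=\max_{k<K}\|(\theta^i_{t,k}-\theta_t)_{t,i}\|_T$. Smoothness and Jensen's inequality give $W\le LP$. Expand

$$\theta^i_{t,k}-\theta_t=x_t^i-\theta_t-\eta_l\sum_{j<k}\Big[\zeta^i_{t,j}+\big(\nabla F_i(\theta^i_{t,j})-\nabla F_i(\theta_t)\big)+\nabla F_i(\theta_t)\Big].$$

The noise terms are orthogonal, and $\frac1m\sum_i\|\nabla F_i\|^2\le\sigma_g^2+\|\nabla f\|^2$. The triangle inequality therefore gives

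$$P\le\delta+\eta_l\sqrt K\sigma_l+hLP+h\sqrt{\sigma_g^2+X^2}.$$

Move $hLP\le P/8$ to the left and square, using $3(8/7)^2<4$. The middle condition in (3) then yields

$$\frac{W^2}{2\sqrt\epsilon}\le\Omega_{\rm loc}+\frac{2h^2L^2}{\sqrt\epsilon}X^2\le\Omega_{\rm loc}+\frac{X^2}{8\Lambda}.\tag{A.6}$$

**Step 4: Combining the bounds.** Let $s=\sigma_l/\sqrt{mK}$. By (A.1) and orthogonality, $\|\Delta\|_T\le h(Y+s)$. By (A.4), the last term of (A.5) is at most

$$\frac{L\eta h}\epsilon\Big[\Big(M-\frac12\Big)Y^2+MYs+\frac{s^2}2\Big]\le\frac{L\eta h}\epsilon\Big[MY^2+\frac{1+M^2}2s^2\Big].$$

The third condition in (3) makes the coefficient of $Y^2$ at most $1/(2\Lambda)$. Substituting this estimate and (A.6) into (A.5) leaves

$$\frac{3X^2}{8\Lambda}\le\frac{f(\theta_1)-f_*}{\eta hT}+\frac\Xi T+\Omega_{\rm loc}+\frac{(1+M^2)\eta\eta_lL}{2m\epsilon}\sigma_l^2.$$

This is (4). $\square$

### A.2 PROOF OF COROLLARY 4.1

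Let $b=\beta_1/(1-\beta_1)$. Then $M=1+b+\rho$ and $b^2+\rho^2\le C_2$. Using $2y\le\frac12+2y^2$ and Cauchy–Schwarz,

$$2M\le3+2C_2,\qquad1+M^2\le4+3C_2\le\tfrac32(3+2C_2).\tag{A.7}$$

Since $\Lambda_0(K)\ge2\sqrt{\beta_2}KG$, condition (5) gives $(1+2\rho)hG\le\epsilon/\sqrt{\epsilon_0}\le\sqrt\epsilon$. Hence $\Lambda=\sqrt\epsilon$ and $\Xi=0$: in this range, (5) keeps the preconditioner constant.

Since also $\Lambda_0(K)\ge\sqrt\epsilon$, (5) and (A.7) imply (3). The stated inequality follows from (4), (A.7), and $X\le G$. Finally,

$$\min\{\tfrac{16}3L^2\delta^2,G^2\}\le3LG\delta\le4G\delta/h,$$

and $\Lambda_0(h)\ge\sqrt\epsilon$, so the corrected bound follows. $\square$

### A.3 PROOF OF COROLLARY 4.2

We have $h\le h_0$ and $\eta h\le h_0$. If

$$h_0\le\min\Big\{\frac1{8L},\frac{\sqrt\epsilon}{(1+2\rho)G},\frac{\sqrt\epsilon}{2ML}\Big\},$$

then $\Lambda=\sqrt\epsilon$, $\Xi=0$, and (3) holds. Both $1/(\eta hT)$ and $\eta\eta_l/m$ are $\mathcal O(1/\sqrt{TKm})$. Also $\Omega_{\rm loc}=\mathcal O(\delta^2+1/T)$, and $1/T\le1/\sqrt{TKm}$. $\square$

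## B PROOF OF THEOREM 4.2

For the analysis, let every client run its local steps from $x_t^i$, independently of $S_t$, and discard the unselected runs. Define $g_t,X,Y,W$ as in Appendix A.1.

The vector $\Delta_t+hg_t$ has mean zero given the past. It is the sum of gradient noise, of $L^2$ norm at most $h\sigma_l/\sqrt{nK}$, and a client-sampling error. The latter is the error of a sample mean, without replacement, of vectors of norm at most $hG$. Its $L^2$ norm is at most $hG/\sqrt n$, and it vanishes if $n=m$. Thus

$$\|\Delta\|_T\le h(Y+s),\qquad s=\frac{\sigma_l}{\sqrt{nK}}+\frac{G\,\mathbf 1_{n<m}}{\sqrt n}.$$

Unselected clients keep their errors, so $u_t=\Delta_t+e_t-e_{t+1}$ and (A.2) still hold. Lemma D.1 gives $\|e_t\|\le\rho hG$, and (A.3) follows by induction. Steps 2 and 3 do not use (A.4), so (A.5) and (A.6) remain valid.

The last term of (A.5) is at most

$$\frac{L\eta h}\epsilon(MGY+Y^2+s^2)\le\frac{Y^2}{2\Lambda}+\Lambda\Big(\frac{M\eta hLG}\epsilon\Big)^2+\frac{L\eta h}\epsilon s^2.$$

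Here we used Young's inequality and $L\eta h/\epsilon\le1/(4\Lambda)$, which follows from (3) and $M\ge2$. Substitution proves (4).

Finally, $x_t^i-\theta_t$ is the difference of two consecutive errors of a link whose inputs are server iterates. Lemma D.1 with $B=H$ gives the bound on $\delta$. $\square$

## C PROOF OF PROPOSITION 5.1

The gradient

$$\nabla f(w)=(\sin2w_1\sin^2w_2,\ \sin^2w_1\sin2w_2)$$

has norm at most $\sqrt2$ and vanishes on both coordinate axes. The absolute row sums of the Hessian are at most 3, so $L=3$ is valid.

Put $\tau=\pi/4$. As long as $\theta_t=(\tau,\tau)$, each downlink evolves as follows.

| Round | Input plus stored error | Compressed vector | New error |
|---|---|---|---|
| $t=1$ | $(\tau,\tau)$ | $(\tau,0)$ | $(0,\tau)$ |
| $t$ even | $(\tau,2\tau)$ | $(0,2\tau)$ | $(\tau,0)$ |
| $t\ge3$ odd | $(2\tau,\tau)$ | $(2\tau,0)$ | $(0,\tau)$ |

Each compressed vector is nonzero and orthogonal to its predecessor. Hence $\|a_t-a_{t-1}\|>\|a_{t-1}\|$, and the downlink never fires.

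Every client therefore starts on an axis and does not move. All uplink variables and the momentum remain zero, so $\theta_{t+1}=\theta_t$, which closes the induction. Both sides of each inequality in Assumption 4.1, and in Assumption C.1 of [BCE], are zero.

Finally, $\nabla f(\theta_1)=(1/2,1/2)$ and $\delta^2\le2\tau^2$. Thus $L^2\delta^2\le9\pi^2/8<23/2$. $\square$

## D LEMMA

The following lemma is used only for Theorem 4.2.

**Lemma D.1.** *Under Assumption 3.4, let $\bar q=\sqrt{(2+q^2)/3}$ and $\kappa=\bar q+5c<1$. If all inputs of an NLA or AA link have norm at most $B$, then all its errors have norm at most $2B/(1-\kappa)$.*

*Proof.* Use the notation of (1), and let $R=\max_t\|p_t\|$ over a finite run. Then $\|a_t\|\le2R$, and firing implies $\|a_t-a_{t-1}\|\le2cR$. We claim that

$$\|e_{t+1}\|\le\kappa R+B.\tag{D.1}$$

If the link does not fire, or uses NLA, or $t=1$, then $\|e_{t+1}\|\le(q+2c)R$. This suffices because $q\le\bar q$.

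Now suppose that an AA link fires at $t\ge2$. Write $p=p_t$ and $a=a_t$, so that $\|e_{t+1}\|\le\|p-2a\|+2cR$. Since $\|p-a\|\le q\|p\|$ and $\|p+a\|\le3\|p\|$,

$$\|p-2a\|^2=\|p+a\|^2-3\big(\|p\|^2-\|p-a\|^2\big)\le\bar q^{\,2}\|p+a\|^2.$$

By (1), $\|p+u_{t-1}\|=\|p_{t-1}+y_t\|\le R+B$. There are two cases.

- If the link did not fire at $t-1$, then $\|u_{t-1}-a\|\le2cR$, so $\|p+a\|\le R+B+2cR$.
- If it fired at $t-1$, then $\|u_{t-1}-2a\|\le6cR$, so $\|p+a\|\le\frac12\|p\|+\frac12\|p+2a\|\le R+B+3cR$.

In both cases (D.1) follows. Since $e_1=0$ and $p_t=y_t+e_t$, it gives $R\le\kappa R+2B$. Hence $R\le2B/(1-\kappa)$, and (D.1) gives the same bound for the errors. $\square$
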